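# The radius of convergence of the SQP method for control constrained optimal control of the Burgers equation with small viscosity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Lagrange–Newton–SQP method for distributed, box constrained control of the Burgers equation with viscosity $\nu\in(0,1]$. The reference solution is assumed to satisfy a second-order growth condition, with constant $\kappa\in(0,1]$, on the set over which the subproblems are solved. On small $L^2$-balls this is equivalent to the no-gap sufficient condition. We prove quadratic convergence within a radius $c\kappa\nu^2$, where $c$ depends only on the time horizon and on bounds for the size of the data. Shocks are allowed. If the subproblems are restricted to controls within this distance of the solution, the initial guesses for state and adjoint need not be close to the solution. An example shows that the order $\kappa\nu^2$ is optimal in the worst case.

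*Key words.* Burgers equation, SQP method, control constraints, small viscosity, radius of convergence, maximum principle.

## 1. Introduction

The subject of this paper is the SQP method for optimal control of the viscous Burgers equation under pointwise bounds on the control. Tröltzsch and Volkwein [15, Theorem 5.3, Corollary 5.4] proved that the method converges quadratically if state, control and adjoint all start close to a solution. They assume that the Hessian of the Lagrangian is coercive on the controls vanishing on a strongly active set, and they fix the control on this set in the subproblems. The size of the neighborhood is not specified. The underlying energy estimates use Gronwall's lemma, which produces factors like $\exp(C/\nu)$ when the state contains a shock layer.

Related convergence theorems were obtained in [14] for semilinear parabolic equations, in [16] for the Navier–Stokes equations, and in [9] for quasilinear equations. The strongest results of this kind known to us are due to Casas and Mateos [3, 4]. They prove quadratic convergence from $L^2$-neighborhoods under the no-gap second-order condition together with strict complementarity. For ordinary differential equations, radii of convergence based on Gronwall's lemma are given in [6]. None of these papers determines the dependence of the radius on a small diffusion coefficient.

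We determine this dependence for the Burgers equation. Let $\kappa$ be the constant in the growth condition of Assumption 1 below. This condition holds locally if and only if the no-gap condition does, and strict complementarity is not required. For uniformly bounded data we obtain the following results.

- The method converges quadratically within the radius $c\kappa\nu^2$, with $c$ independent of $\nu$ and $\kappa$ (Theorem 5.3 a)).
- If the subproblems are restricted to controls within this distance of the solution, the method converges from every initial state in $L^\infty$ and every initial adjoint in $L^2(0,T;H_0^1)$. For fixed starting values, the quadratic phase begins after at most $C(\nu^{-1}+\log\kappa^{-1})^3$ steps (Theorem 5.3 b)).
- For each $\kappa$ and all small $\nu$ there is a problem with a second stationary point at distance at most $C\kappa\nu^2$. Hence the order of the radius is sharp (Theorem 6.1).

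For fixed $\nu$ the convergence result of [15] is recovered (Corollary 5.4).

The main idea is to measure errors by comparison with positive solutions of the linearized equation. In the resulting norms, the convection term followed by the linearized solution operator is a bilinear map of norm at most $2/\nu$, whatever the reference state is. The proof adapts Kruzhkov's doubling of the space variable [12], see also [1]. The new element is that the distance of two points is replaced by the mass that the positive solution carries between them.

Two further ideas come from earlier work. In finite dimensions, Bonnans [2] showed that SQP can be analyzed without strong regularity, by comparing each step with the solution only, and we proceed likewise. Our treatment of remote starting values builds on the monotonicity of Newton's method for convex Hamilton–Jacobi equations, which goes back to Kalaba [10]. Global convergence of that iteration for viscous equations with a modified Hamiltonian is proved in [7].

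Section 2 describes the problem and the iteration, and Section 3 introduces the norms. A single SQP step is analyzed in Section 4. The convergence theorem is proved in Section 5, and Section 6 contains the example. Two technical proofs are deferred to the appendices.

## 2. The control problem and its SQP iteration

Let $\Omega=(0,1)$, $Q=(0,T)\times\Omega$, $\Sigma=(0,T)\times\partial\Omega$, $H=L^2(\Omega)$, $V=H_0^1(\Omega)$, and
$$W(0,T)=L^2(0,T;V)\cap H^1(0,T;V'),\qquad \mathcal W(0,T)=L^2(0,T;H^2(\Omega)\cap V)\cap H^1(0,T;H).$$
We write $\|\cdot\|_p$ for the norm of $L^p(Q)$ and $(\cdot,\cdot)$ for the inner product of $L^2(Q)$. Problem (P) is to minimize
$$J(y,u)=\frac12\int_Q\alpha_Q(y-z_Q)^2+\beta_Qu^2\,dxdt+\frac12\int_\Omega\alpha_\Omega(y(T)-z_\Omega)^2dx$$
subject to $u\in U_{\rm ad}=\{u\in L^2(Q):u_a\le u\le u_b\}$ and
$$y_t-\nu y_{xx}+yy_x=f+bu\ \text{ in }Q,\qquad y=0\ \text{ on }\Sigma,\qquad y(0)=y_0.\tag{2.1}$$

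The data are as in [15]. Thus $y_0,z_\Omega\in V$, $f,z_Q\in L^2(Q)$, $b,\alpha_Q,\beta_Q,u_a,u_b\in L^\infty(Q)$ and $\alpha_\Omega\in W^{1,\infty}(\Omega)$, with $u_a\le u_b$, $\alpha_Q,\alpha_\Omega\ge0$ and $\beta_Q\ge\beta>0$. We assume $0<\nu\le1$. Larger viscosities reduce to $\nu=1$ by rescaling $t$ and $y$.

Every control has a unique state $y\in\mathcal W(0,T)\subset C([0,T];V)$, see [15, Theorem 2.2]. Its adjoint $\lambda\in\mathcal W(0,T)$ solves
$$-\lambda_t-\nu\lambda_{xx}-y\lambda_x=\alpha_Q(y-z_Q),\qquad \lambda|_\Sigma=0,\qquad \lambda(T)=\alpha_\Omega(y(T)-z_\Omega).\tag{2.2}$$
We fix a *stationary* triple $w^*=(y^*,u^*,\lambda^*)$. This means that (2.1) and (2.2) hold, that $u^*\in U_{\rm ad}$, and that $d^*=\beta_Qu^*+b\lambda^*$ satisfies $d^*(u-u^*)\ge0$ a.e. for all $u\in U_{\rm ad}$.

Let $M\ge1$ be an upper bound for
$$T,\quad\|y^*\|_\infty,\quad\|b\|_\infty,\quad\|\alpha_Q\|_\infty,\quad\|\alpha_\Omega\|_{L^\infty(\Omega)},\quad\|z_\Omega\|_{L^\infty(\Omega)},\quad\min\{\|z_Q\|_\infty,\nu^{-1/2}\|z_Q\|_2\}.$$
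**Constants $c,C,c_i,C_i>0$ depend only on $M$.** Constants that may depend on all data, including $\nu$, are denoted by $C_\nu$.

**Remark 2.1.** The number $M$ is always finite. The maximum principle gives $\|y^*\|_\infty\le\|y_0\|_{L^\infty(\Omega)}+T\|f+bu^*\|_\infty$. Hence $M$ is independent of $\nu$ for uniformly bounded data. No derivative of $y^*$ or of the data enters $M$.

For $a\in L^\infty(Q)$ and $h\in L^2(0,T;V')$ let $S_ah\in W(0,T)$ be the solution of
$$z_t+(az)_x-\nu z_{xx}=h,\qquad z|_\Sigma=0,\qquad z(0)=0.$$
We put $S=S_{y^*}$, $z_v=S(bv)$, and
$$\mathcal H(\eta,\zeta)=\int_Q(\alpha_Q+\lambda_x^*)\eta\zeta\,dxdt+\int_\Omega\alpha_\Omega\eta(T)\zeta(T)\,dx,\qquad q(v)=(\beta_Qv,v)+\mathcal H(z_v,z_v).$$
Then $d^*$ is the gradient and $q$ the second derivative of the reduced cost $j(u)=J(y(u),u)$ at $u^*$. The term $\lambda_x^*$ is printed with the opposite sign in [15]. The sign above is the one consistent with (2.2).

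The subproblems are solved over a set $K$ with the following property.

**Assumption 1.** *The set $K\subset U_{\rm ad}$ is closed and convex, contains $u^*$, and there is $\kappa\in(0,1]$ with*
$$(d^*,v)+q(v)\ge\kappa\|v\|_2^2\qquad\text{for all }v\in K-u^*.\tag{2.3}$$

Proposition 4.1 relates this to the usual second-order conditions.

Given $(y^n,\lambda^n)\in L^\infty(Q)\times L^2(0,T;V)$, the SQP subproblem is
$$\min\ J(y,u)+\frac12\int_Q\lambda_x^n(y-y^n)^2dxdt\tag{QP$_n$}$$
subject to $u\in K$ and
$$y_t-\nu y_{xx}+\big(y^ny-\tfrac12(y^n)^2\big)_x=f+bu,\qquad y|_\Sigma=0,\qquad y(0)=y_0.\tag{2.4}$$
Its optimality system consists of (2.4), the adjoint equation
$$-\lambda_t-\nu\lambda_{xx}-y^n\lambda_x=\alpha_Q(y-z_Q)+\lambda_x^n(y-y^n),\qquad\lambda|_\Sigma=0,\qquad\lambda(T)=\alpha_\Omega(y(T)-z_\Omega),\tag{2.5}$$
and the variational inequality
$$u\in K,\qquad(\beta_Qu+b\lambda,\tilde u-u)\ge0\quad\text{for all }\tilde u\in K.\tag{2.6}$$

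**Definition 2.2.** *An* SQP sequence on $K$ *is a sequence $w^n=(y^n,u^n,\lambda^n)$ with $w^0\in L^\infty(Q)\times U_{\rm ad}\times L^2(0,T;V)$ such that $w^{n+1}$ solves (2.4)–(2.6) for every $n\ge0$.*

The subproblem may be nonconvex, and any of its stationary points may be chosen.

## 3. Norms adapted to the linearized equation

We extend functions on $Q$ to $[0,T]\times\mathbb R$ with period $2$ in $x$. States, drifts $a$ and sources $h$ are extended as odd functions, and fluxes $G$ as even functions. Put
$$L_a=\partial_t+a\partial_x-\nu\partial_{xx},\qquad L=L_{y^*}.$$

For bounded periodic $a$ and $F$, the problem $L_a\chi=F$, $\chi(0)=0$ has a unique periodic solution. It satisfies $\chi_t,\chi_{xx}\in L^p$ for all $p<\infty$, and $\chi,\chi_x$ are continuous [13, Chapter IV, §9, and Chapter II, Lemma 3.3]. The comparison principle holds in this class. If $F=G+\int_0^xh$ with bounded $G$ and $h$, then $\chi$ is even and
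$$\chi_x=S_a(h+G_x).\tag{3.1}$$
In particular, this function belongs to
$$\mathcal Z=\{\zeta\in W(0,T)\cap C(\overline Q):\zeta(0)=0\}.$$

Let $\gamma\ge0$ be a constant and let $0\le g\in L^\infty(Q)$ be extended evenly. We call the periodic solution of
$$\rho_t+(a\rho)_x-\nu\rho_{xx}=g,\qquad\rho(0)=\gamma$$
a *weight* for the drift $a$, and we set
$$N_1(\rho)=\gamma+\|g\|_1,\qquad N_2(\rho)=\gamma+M\|g\|_2.$$
Note that $N_1\le N_2$. The next result is proved in Appendix A.

**Proposition 3.1.** *Let $A\ge\max\{1,\|a\|_\infty\}$. Every weight $\rho$ for $a$ is even, continuous and nonnegative. It has a primitive $P$ in $x$ with $P_t,P_{xx}\in L^p_{\rm loc}$ for $p<\infty$ and $L_aP=\int_0^xg$. If $|h|\le g$, then $|S_ah|\le\rho$. Moreover,*
$$\|\rho(t)\|_{L^1(\Omega)}\le N_1(\rho),\qquad\|\rho\|_2\le C(A/\nu)^{1/2}N_1(\rho),\qquad\|\rho\|_\infty\le C(A/\nu)N_2(\rho).$$

In the rest of this section, weights are taken for the drift $y^*$. On the strip $\Pi=\{(x,x'):0<x-x'<2\}$ consider the operator
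$$\mathcal M=\partial_t+y^*(t,x)\partial_x+y^*(t,x')\partial_{x'}-\nu(\partial_{xx}+\partial_{x'x'}).$$
We use the weak maximum principle in the following form. Let $\Theta$ be continuous, of parabolic Sobolev class $W_2^{1,2}$, and invariant under $(x,x')\mapsto(x+2,x'+2)$. Suppose that $\Theta\le0$ at $t=0$ and on $\partial\Pi$, and that $\mathcal M\Theta\le0$ a.e. on $\{\Theta>0\}$. Then $\Theta\le0$. This follows by testing with $\Theta^+$ over one period and applying Gronwall's lemma.

For a weight $\rho$ put $R(t,x,x')=\int_{x'}^x\rho(t,s)\,ds$. By Proposition 3.1,
$$0\le R\le2N_1(\rho),\qquad\mathcal MR=\int_{x'}^xg\,ds\ge0\qquad\text{on }\Pi.\tag{3.2}$$

The following estimate is the core of the paper.

**Lemma 3.2.** *Let $\rho$ be a weight, let $|G|\le\rho^2$, and let $L\chi=G$, $\chi(0)=0$. Then*
$$|\chi_x|\le\frac2\nu\min\big\{N_1(\rho),(\nu\|\chi\|_\infty)^{1/2}\big\}\,\rho.$$

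*Proof.* Choose $l>2\min\{N_1(\rho),(\nu\|\chi\|_\infty)^{1/2}\}$ and define
$$\omega(s)=\frac{l^2-(l-s)_+^2}{2\nu},\qquad\Theta(t,x,x')=\chi(t,x)-\chi(t,x')-\omega(R(t,x,x')).$$
Since $\chi(0)=0$ and $\chi$ is periodic, $\Theta\le0$ at $t=0$ and on $\partial\Pi$.

We claim that $R<l$ on $\{\Theta>0\}$. If $l>2N_1(\rho)$, this follows from (3.2). Otherwise $l^2>4\nu\|\chi\|_\infty$, and $R\ge l$ implies $\omega(R)>2\|\chi\|_\infty$, so that $\Theta<0$.

On $\{\Theta>0\}$ we therefore have $\omega'(R)\ge0$ and $\omega''(R)=-1/\nu$. Since $R_x=\rho(t,x)$ and $R_{x'}=-\rho(t,x')$,
$$\mathcal M\Theta=G(t,x)-G(t,x')-\omega'(R)\mathcal MR-\rho(t,x)^2-\rho(t,x')^2\le0.$$
Hence $\Theta\le0$. Dividing by $x-x'$ and letting $x'\to x$ gives $\chi_x\le l\rho/\nu$. The same argument applies to $-\chi$. Now let $l$ decrease to its lower bound. □

**Lemma 3.3.** *There is a weight $\rho\ge1$ with $N_2(\rho)\le C/\nu$.*

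*Proof.* Take $\gamma=1+M/\nu$, $g=2M^2/\nu$ and $\omega(s)=s+Ms^2/(2\nu)$. With $s=x-x'$ we have
$$\mathcal M[\omega(x-x')]\le2M\omega'(s)-2\nu\omega''(s)=gs=\mathcal MR.$$
Also $\omega(s)\le\gamma s$ on $[0,2]$. At $t=0$ we have $R=\gamma s$, and for $s=2$ we have $R\ge2\gamma$. Thus $\omega(x-x')\le R$ on the parabolic boundary, and therefore everywhere. It follows that $\rho\ge\omega'(0)=1$. □

For $\eta\in L^\infty(Q)$ and $p=1,2$ we define
$$|\eta|_p=\inf\{N_p(\rho):\rho\text{ is a weight and }|\eta|\le\rho\text{ a.e.}\}.$$
Weights form a convex cone on which $N_p$ is sublinear. By Proposition 3.1 and Lemma 3.3, $|\cdot|_1$ and $|\cdot|_2$ are therefore norms.

Adjoints are measured by duality. For $\mu\in L^2(0,T;V)$ and $\zeta\in\mathcal Z$ set
$$[\mu,\zeta]=\int_0^T\langle\zeta_t+(y^*\zeta)_x-\nu\zeta_{xx},\mu\rangle_{V',V}\,dt,\qquad|\mu|_*=\sup\{[\mu,\zeta]:\zeta\in\mathcal Z,\ |\zeta|_1\le1\}.$$
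The value $|\mu|_*=\infty$ is permitted. Finally, let $B(\eta,\zeta)=S((\eta\zeta)_x)$.

**Proposition 3.4.** *Let $\eta,\zeta\in L^\infty(Q)$, $\mu\in L^2(0,T;V)$ and $p\in\{1,2\}$.*

a) $\|\eta\|_{L^\infty(0,T;L^1(\Omega))}\le|\eta|_1\le|\eta|_2$, $\ \nu^{1/2}\|\eta\|_2\le C|\eta|_1$, *and* $\ c\nu\|\eta\|_\infty\le|\eta|_2\le C\nu^{-1}\|\eta\|_\infty$.

b) *For $h\in L^2(Q)$ we have $Sh\in\mathcal Z$, $|Sh|_1\le\|h\|_1$ and $|Sh|_2\le M\|h\|_2$.*

c) *If $L\chi=\eta\zeta$ and $\chi(0)=0$, then*
$$|B(\eta,\zeta)|_p\le\frac2\nu|\eta|_p|\zeta|_p,\qquad|B(\eta,\zeta)|_2^2\le\frac4\nu\|\chi\|_\infty|\eta|_2|\zeta|_2.$$

d) $\|\mu\|_\infty\le|\mu|_*$ *and* $|(\mu_x\eta,\zeta)|\le2\nu^{-1}|\mu|_*|\eta|_1|\zeta|_1$.

e) *Let $\mu\in W(0,T)$ satisfy $-\mu_t-\nu\mu_{xx}-y^*\mu_x=h_1+h_2$ with $h_1\in L^\infty(Q)$, $h_2\in L^2(Q)$ and $\mu(T)\in L^\infty(\Omega)$. Then*
$$|\mu|_*\le C\big(\|h_1\|_\infty+\nu^{-1/2}\|h_2\|_2+\|\mu(T)\|_{L^\infty(\Omega)}\big).$$

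*Proof.* Part a) follows from Proposition 3.1 and Lemma 3.3. For bounded $h$, part b) follows by choosing $\gamma=0$ and $g=|h|$. It extends to $L^2(Q)$ by density and a).

For c) let $|\eta|\le\rho_1$ and $|\zeta|\le\rho_2$ with $k_i=N_p(\rho_i)>0$. The weight
$$\rho=\tfrac12\big(\sqrt{k_2/k_1}\,\rho_1+\sqrt{k_1/k_2}\,\rho_2\big)$$
satisfies $|\eta\zeta|\le\rho^2$ and $N_1(\rho)\le N_p(\rho)\le\sqrt{k_1k_2}$. By (3.1), $B(\eta,\zeta)=\chi_x$. Apply Lemma 3.2 and take the infimum over $\rho_1,\rho_2$.

Part d) follows from b), c) and the identities $[\mu,Sh]=(\mu,h)$ and $[\mu,B(\eta,\zeta)]=-(\mu_x\eta,\zeta)$. In e), integration by parts gives
$$[\mu,\zeta]=(h_1+h_2,\zeta)+(\mu(T),\zeta(T))_H\qquad\text{for }\zeta\in\mathcal Z,\tag{3.3}$$
and a) applies. □

By e) and the definition of $M$ we have $|\lambda^*|_*\le C$. Together with a) and d) this yields
$$|\mathcal H(\eta,\zeta)|\le C\nu^{-1}|\eta|_2|\zeta|_1\qquad\text{for }\eta,\zeta\in\mathcal Z.\tag{3.4}$$

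## 4. The linear-quadratic subproblem

We first discuss Assumption 1. Put $K_r=\{u\in U_{\rm ad}:\|u-u^*\|_2\le r\}$, and let
$$\mathcal C=\{h\in L^2(Q):h\ge0\text{ where }u^*=u_a,\ \ h\le0\text{ where }u^*=u_b,\ \ d^*h=0\text{ a.e.}\}$$
be the critical cone. The *no-gap condition* requires $q(h)>0$ for all $h\in\mathcal C\setminus\{0\}$. The hypothesis of [15], in the form in which it is used there, is that for some $\sigma,\kappa_0>0$
$$q(v)\ge\kappa_0\|v\|_2^2\quad\text{for all }v\in L^2(Q)\text{ vanishing on }Q_\sigma=\{|d^*|\ge\sigma\}.\tag{4.1}$$

**Proposition 4.1.** a) *The no-gap condition holds if and only if Assumption 1 holds on $K_r$ for some $r>0$ and some $\kappa$.*

b) *If (4.1) holds, then Assumption 1 holds with $\kappa=\min\{\kappa_0,\beta,1\}$ on $K_{c\sigma\nu}$, and also on $\hat U_{\rm ad}=\{u\in U_{\rm ad}:u=u^*\text{ on }Q_\sigma\}$.*

*Proof.* Part a) is a standard argument, compare [5]. Assume (2.3) on $K_r$ and let $h\in\mathcal C$. The pointwise projections $h_k$ of $h$ onto $[k(u_a-u^*),k(u_b-u^*)]$ converge to $h$ in $L^2(Q)$ and satisfy $d^*h_k=0$. For large $k$ we have $h_k/k\in K_r-u^*$. Hence $q(h)\ge\kappa\|h\|_2^2$.

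Conversely, assume the no-gap condition. Suppose there are $v_k\in U_{\rm ad}-u^*$ with $0<\|v_k\|_2\le1/k$ and $(d^*,v_k)+q(v_k)<\|v_k\|_2^2/k$. Along a subsequence, $h_k=v_k/\|v_k\|_2\rightharpoonup h$. Since $(d^*,v_k)\ge0$, we obtain $\limsup q(h_k)\le0$ and $(d^*,h_k)\to0$. The sign conditions pass to the limit, so $h\in\mathcal C$.

The functions $z_{h_k}$ are bounded in $L^\infty(Q)$ and converge weakly in $W(0,T)$. Hence they converge strongly in $L^4(Q)$, and
$$\int_Q(\alpha_Q+\lambda_x^*)z_{h_k}^2\to\int_Q(\alpha_Q+\lambda_x^*)z_h^2.$$
The other terms of $q$ are convex and nonnegative. Thus $q(h)\le0$, which forces $h=0$. But then $\liminf q(h_k)\ge\beta$, a contradiction.

In b) the claim for $\hat U_{\rm ad}$ is immediate. For $v\in U_{\rm ad}-u^*$ write $v=v_0+v_\sigma$, where $v_\sigma$ is the restriction of $v$ to $Q_\sigma$, extended by zero. By (3.4) and Proposition 3.4 b),
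$$q(v)=q(v_0)+(\beta_Qv_\sigma,v_\sigma)+\mathcal H(z_{v+v_0},z_{v_\sigma})\ge\kappa\|v\|_2^2-C\nu^{-1}\|v\|_2\|v_\sigma\|_1.$$
Since $(d^*,v)\ge\sigma\|v_\sigma\|_1$, inequality (2.3) follows for $\|v\|_2\le\sigma\nu/C$. □

We turn to the iteration. The errors are denoted by
$$\eta^n=y^n-y^*,\qquad v^n=u^n-u^*,\qquad\mu^n=\lambda^n-\lambda^*,$$
and are measured by
$$D_n=|\eta^n|_2+\nu|\mu^n|_*,\qquad E_n=D_n+\|v^n\|_2.$$
By Proposition 3.4,
$$\|v^n\|_2+\|\eta^n\|_{L^\infty(0,T;L^1(\Omega))}+\nu\|\eta^n\|_\infty+\nu\|\mu^n\|_\infty\le CE_n.$$

Subtracting (2.1) from (2.4) gives
$$\eta^{n+1}=S_{y^n}\big(bv^{n+1}+\tfrac12((\eta^n)^2)_x\big)=z_{v^{n+1}}+B\big(\eta^n,\tfrac12\eta^n-\eta^{n+1}\big).\tag{4.2}$$
Subtracting (2.2) from (2.5) gives $\mu^{n+1}(T)=\alpha_\Omega\eta^{n+1}(T)$ and
$$\begin{aligned}&-\mu_t^{n+1}-\nu\mu_{xx}^{n+1}-y^*\mu_x^{n+1}=(\alpha_Q+\lambda_x^*)\eta^{n+1}+r^n,\\&\text{where }r^n=\mu_x^{n+1}\eta^n+\mu_x^n(\eta^{n+1}-\eta^n).\end{aligned}\tag{4.3}$$

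**Proposition 4.2.** *For every nonempty closed convex $K\subset U_{\rm ad}$ and every starting value as in Definition 2.2, an SQP sequence on $K$ exists. Every such sequence satisfies $\eta^n\in\mathcal Z$, $\mu^n\in W(0,T)$ and $D_n<\infty$ for $n\ge1$.*

*Proof.* By (3.1), (4.2) and Proposition 3.1, the solution of (2.4) is an affine continuous function of $u\in K\subset L^2(Q)$ with values in $y^*+\mathcal Z$. As in the preceding proof, the objective of (QP$_n$) is weakly lower semicontinuous. Since $K$ is weakly compact, a minimizer exists, and it satisfies (2.4)–(2.6). The right-hand side of (2.5) lies in $L^2(Q)$ and the terminal value is bounded. Hence $\lambda^{n+1}\in W(0,T)$, and $|\mu^{n+1}|_*<\infty$ by Proposition 3.4 e). □

By (3.3), equation (4.3) says that
$$[\mu^{n+1},\zeta]=\mathcal H(\eta^{n+1},\zeta)+(r^n,\zeta)\qquad\text{for }\zeta\in\mathcal Z.\tag{4.4}$$
Proposition 3.4 d) gives
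$$|(r^n,\zeta)|\le\frac2\nu\Big(|\mu^{n+1}|_*|\eta^n|_2+|\mu^n|_*\big(|\eta^n|_2+|\eta^{n+1}|_2\big)\Big)|\zeta|_1.\tag{4.5}$$

**Theorem 4.3.** *There is $C_0\ge1$ with the following property. If Assumption 1 holds and an SQP sequence on $K$ satisfies*
$$D_n\le\frac{\kappa\nu^2}{2C_0}\tag{4.6}$$
*for some $n$, then*
$$E_{n+1}\le\frac{C_0}{\kappa\nu^2}D_n^2\le\frac12D_n.$$

*Proof.* Put $\Delta=\nu^{-1}D_n(D_n+D_{n+1})$, $v=v^{n+1}$ and $z=z_v$. From (4.2), Proposition 3.4 c) and (4.5) we obtain
$$|\eta^{n+1}-z|_2\le2\Delta,\qquad|(r^n,\zeta)|\le4\nu^{-1}\Delta|\zeta|_1.\tag{4.7}$$
Choose $\tilde u=u^*$ in (2.6). Since $(b\mu^{n+1},v)=[\mu^{n+1},z]$, identity (4.4) gives
$$0\ge(d^*,v)+(\beta_Qv,v)+[\mu^{n+1},z]=(d^*,v)+q(v)+\mathcal H(\eta^{n+1}-z,z)+(r^n,z).$$
We have $|z|_1\le|z|_2\le C\|v\|_2$. Thus (2.3), (3.4) and (4.7) imply
$$\kappa\|v\|_2^2\le C\nu^{-1}\Delta\|v\|_2.$$
Furthermore $|\eta^{n+1}|_2\le C\|v\|_2+2\Delta$. By (4.4), (3.4) and (4.7), also $\nu|\mu^{n+1}|_*\le C|\eta^{n+1}|_2+4\Delta$. As $\kappa\nu\le1$, these bounds combine to
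$$E_{n+1}\le\frac{C_1}{\kappa\nu^2}D_n(D_n+D_{n+1})$$
with some $C_1\ge1$. Take $C_0=2C_1$. Under (4.6), the term containing $D_{n+1}\le E_{n+1}<\infty$ is absorbed by the left-hand side. □

## 5. Convergence of the method

We now show that closeness of the controls alone drives the state and the adjoint into the region (4.6). Neither Assumption 1 nor (2.6) is needed for this.

**Proposition 5.1.** *There are constants $c_1,C_2$ with the following property. Let $0<\varepsilon\le c_1\nu$ and $(y^0,\lambda^0)\in L^\infty(Q)\times L^2(0,T;V)$. Suppose that, for every $n\ge0$, the triple $w^{n+1}$ satisfies (2.4), (2.5), $u^{n+1}\in U_{\rm ad}$ and $\|v^{n+1}\|_2\le\varepsilon$. Then $D_n\le C_2\varepsilon$ for all $n\ge C\Lambda^3$, where*
$$\Lambda=\nu^{-1}\big(2+\|y^0\|_\infty^2\big)+\log\big(1+\|\lambda_x^0\|_2\big)+|\log\varepsilon|.$$

*Proof.* *Step 1: the primitives of the state errors.* Put $F^n=\int_0^xbv^n$ and $\delta=1/200$. If $c_1\le\delta/M^2$, then
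$$\int_0^T\|F^n(t)\|_{L^\infty(\mathbb R)}dt\le\|bv^n\|_1\le\delta\nu\qquad(n\ge1).\tag{5.1}$$
Write $L_n=L_{y^n}$ and define $\psi^{n+1}$ by
$$L_n\psi^{n+1}=\tfrac12(\eta^n)^2+F^{n+1},\qquad\psi^{n+1}(0)=0.$$
By (3.1) and (4.2), $\psi_x^n=\eta^n$ for $n\ge1$. Let $m_n=\max\psi^n/(2\nu)\ge0$. The comparison principle gives $\psi^n\ge-\delta\nu$ and $m_1\le C\Lambda$. For $n\ge1$ we have
$$L_n\psi^n=L_{n-1}\psi^n+(\eta^n-\eta^{n-1})\eta^n=\tfrac12(\eta^n)^2+\tfrac12(\eta^n-\eta^{n-1})^2+F^n.$$

Consider the function
$$\Psi(s)=s-2\nu e^{-m_n}\big(e^{s/(2\nu)}-1\big).$$
It satisfies $\Psi(0)=0$ and $\Psi'-2\nu\Psi''=1$, and $0\le\Psi'\le1$ for $s\le2\nu m_n$. Therefore
$$L_n\Psi(\psi^n)=\Psi'(\psi^n)L_n\psi^n-\nu\Psi''(\psi^n)(\eta^n)^2\ge\tfrac12(\eta^n)^2-|F^n|.$$
By comparison and (5.1),
$$\psi^{n+1}\le\Psi(\psi^n)+2\delta\nu\le\Psi(2\nu m_n)+2\delta\nu.$$
This means
$$m_{n+1}\le m_n-1+e^{-m_n}+\delta.$$
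If $m_n\le0.01$, then $m_{n+1}\le m_n^2/2+\delta\le0.01$. Otherwise $m_{n+1}\le m_n-0.004$. Consequently $m_n\le C\Lambda$ for all $n\ge1$, and there is $n_1\le C\Lambda$ such that $m_n\le0.01$ for $n\ge n_1$.

*Step 2: the state errors.* Let $L\phi=F^{n+1}$ and $\phi(0)=0$, so that $|\phi|\le\delta\nu$. The function $\chi=\psi^{n+1}-\phi$ satisfies
$$L\chi=\eta^n\big(\tfrac12\eta^n-\eta^{n+1}\big),\qquad\|\chi\|_\infty\le\nu\theta_n,\qquad\theta_n:=2(m_{n+1}+\delta).$$
Put $k_n=|\eta^n|_2$. By (4.2) and the second estimate in Proposition 3.4 c),
$$k_{n+1}\le C\varepsilon+2\sqrt{\theta_nk_n\big(\tfrac12k_n+k_{n+1}\big)}\le C\varepsilon+8\theta_nk_n+\tfrac18\big(\tfrac12k_n+k_{n+1}\big).$$
Hence
$$k_{n+1}\le C\varepsilon+\big(10\theta_n+\tfrac1{14}\big)k_n.$$
The factor in front of $k_n$ is always at most $C\Lambda$, and it is at most $1/2$ for $n\ge n_1$. Also $k_0\le C\Lambda$ by Proposition 3.4 a). We conclude that, for some $n_2$ with $1\le n_2\le C\Lambda\log\Lambda$,
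$$\log(1+k_n)\le C\Lambda\log\Lambda\quad\text{for all }n,\qquad k_n\le C\varepsilon\quad\text{for }n\ge n_2.\tag{5.2}$$

*Step 3: the adjoint errors.* Let $A=M+\sup_n\|\eta^n\|_\infty$. By (5.2), $\log(A/\nu)\le C\Lambda\log\Lambda$. The right-hand side $h$ of (2.5) satisfies $\|h\|_2\le CA(1+\|\lambda_x^n\|_2)$, and the terminal value is bounded by $CA$.

Test (2.5) with $S_{y^n}\varphi$, where $\varphi\in L^\infty(Q)$. Proposition 3.1 for the drift $y^n$ yields
$$\|\lambda^{n+1}\|_\infty\le C(A/\nu)^{1/2}\|h\|_2+CA.$$
Testing (2.5) with $\lambda^{n+1}$ and using Young's inequality gives
$$\|\lambda_x^{n+1}\|_2\le C\big(A\nu^{-1}\|\lambda^{n+1}\|_\infty+\|h\|_2\big).$$
Thus
$$1+\|\lambda_x^{n+1}\|_2\le C(A/\nu)^3\big(1+\|\lambda_x^n\|_2\big).$$
We iterate this $n_2$ times and apply Proposition 3.4 e) to (2.5), with the term $\eta^n\lambda_x^{n+1}$ moved to the right-hand side. The result is
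$$\log\big(1+|\mu^{n_2}|_*\big)\le C\Lambda^2\log^2\Lambda\le C\Lambda^3.$$

For $n\ge n_2$, (4.4), (4.5), (3.4) and (5.2) give
$$\nu|\mu^{n+1}|_*\le C\varepsilon+C\varepsilon\big(|\mu^{n+1}|_*+|\mu^n|_*\big).$$
The constant here does not depend on $c_1$, so we may decrease $c_1$ until $C\varepsilon\le\nu/3$. Then
$$\nu|\mu^{n+1}|_*\le C\varepsilon+\tfrac12\nu|\mu^n|_*.$$
After at most $C\Lambda^3$ further steps we have $\nu|\mu^n|_*\le C\varepsilon$, and this bound persists. Together with (5.2) this proves the claim. □

**Corollary 5.2.** *Let $y,\lambda$ be the state and the adjoint of a control $u\in U_{\rm ad}$ with $\|u-u^*\|_2\le c_1\nu$. Then*
$$|y-y^*|_2+\nu|\lambda-\lambda^*|_*\le C_2\|u-u^*\|_2.$$

*Proof.* The constant sequence $w^n=(y,u,\lambda)$ satisfies (2.4) and (2.5). Apply Proposition 5.1 with $\varepsilon=\|u-u^*\|_2$. □

We can now state the main result.

**Theorem 5.3.** *Let $0<\nu\le1$, let $w^*$ be stationary, and let Assumption 1 hold. There are constants $c_0,C_0,C$, depending only on $M$, such that the following is true for every SQP sequence on $K$.*

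a) *If $D_{n_0}\le\kappa\nu^2/(2C_0)$ for some $n_0\ge0$, then*
$$E_{n+1}\le\frac{C_0}{\kappa\nu^2}E_n^2\quad(n\ge n_0),\qquad E_{n_0+i}\le\kappa\nu^2\,2^{-2^i}\quad(i\ge1).\tag{5.3}$$
*The hypothesis holds with $n_0=0$ if $\|u^0-u^*\|_2\le c_0\kappa\nu^2$ and $y^0,\lambda^0$ are the state and the adjoint of $u^0$.*

b) *Suppose that $\|u-u^*\|_2\le c_0\kappa\nu^2$ for all $u\in K$. Then, for arbitrary $y^0\in L^\infty(Q)$ and $\lambda^0\in L^2(0,T;V)$, the hypothesis of* a), *and hence (5.3), holds for some*
$$n_0\le C\Big(\frac{1+\|y^0\|_\infty^2}{\nu}+\log\big(1+\|\lambda_x^0\|_2\big)+\log\frac1\kappa\Big)^3.$$

*Proof.* By Theorem 4.3, condition (4.6) passes from each index to the next. Moreover, $x_n=C_0D_n/(\kappa\nu^2)$ satisfies $x_{n_0}\le1/2$ and
$$x_{n+1}\le\frac{C_0E_{n+1}}{\kappa\nu^2}\le x_n^2\qquad(n\ge n_0).$$
This gives (5.3). Put $c_0=\min\{c_1,1/(2C_0C_2)\}$. The last claim of a) follows from Corollary 5.2. Part b) follows from Proposition 5.1 with $\varepsilon=c_0\kappa\nu^2$. □

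The next corollary returns to the space $X=\mathcal W(0,T)\times L^\infty(Q)\times\mathcal W(0,T)$ used in [15]. By a *box* we mean a subset of $U_{\rm ad}$ defined by measurable pointwise bounds, such as $U_{\rm ad}$ or $\hat U_{\rm ad}$.

**Corollary 5.4.** *Let Assumption 1 hold. Let $K$ be a box, or the intersection of a box with a closed $L^2$-ball having $u^*$ in its interior. Then every SQP sequence satisfying the hypothesis of Theorem 5.3* a) *or* b) *converges to $w^*$ in $X$, and*
$$\|w^{n+1}-w^*\|_X\le C_\nu\|w^n-w^*\|_X^2$$
*for all large $n$. If $\|w^0-w^*\|_X$ is sufficiently small, this holds for all $n\ge0$.*

*Proof.* Once $D_n$ is small, the ball constraint is inactive at $u^{n+1}$. Then $u^{n+1}$ and $u^*$ are the pointwise projections of $-b\lambda^{n+1}/\beta_Q$ and $-b\lambda^*/\beta_Q$ onto the box. Hence
$$\|v^{n+1}\|_\infty\le M\beta^{-1}|\mu^{n+1}|_*\le C_\nu D_n^2.$$

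We use the following result [15, Proposition 2.7]. For $a_1,a_2\in C([0,T];H)$, the solution of $z_t-\nu z_{xx}+a_1z+a_2z_x=h$ with zero boundary values satisfies $\|z\|_{\mathcal W(0,T)}\le C_\nu(\|z(0)\|_V+\|h\|_2)$. Put $s_n=\|\eta^n\|_\infty+\|\eta^{n+1}\|_\infty\le C_\nu D_n$. Equations (4.2) and (4.3) then give
$$\|\eta^{n+1}\|_{\mathcal W(0,T)}\le C_\nu\Big(\|v^{n+1}\|_2+s_n\big(\|\eta_x^n\|_2+\|\eta_x^{n+1}\|_2\big)\Big),$$
$$\|\mu^{n+1}\|_{\mathcal W(0,T)}\le C_\nu\Big(\|\eta^{n+1}\|_{\mathcal W(0,T)}+s_n\big(\|\mu_x^n\|_2+\|\mu_x^{n+1}\|_2\big)\Big).$$
In particular, $X_n=\|w^n-w^*\|_X$ is finite for large $n$. Proposition 3.4 a), e) shows that $D_n\le C_\nu X_n$. Altogether,
$$X_{n+1}\le C_\nu D_n(X_n+X_{n+1}).$$
Thus $X_{n+1}\le C_\nu D_nX_n$ as soon as $D_n$ is small. Since $D_n\to0$, all claims follow. □

**Remark 5.5.** a) Under (4.1), the choice $K=\hat U_{\rm ad}$ gives the convergence result of [15].

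b) Suppose only that the no-gap condition holds, and let $r,\kappa$ be as in Proposition 4.1 a). Then Theorem 5.3 b) and Corollary 5.4 apply to $K=\{u\in U_{\rm ad}:\|u-u^0\|_2\le\varepsilon\}$ whenever
$$\|u^0-u^*\|_2<\varepsilon\le\tfrac12\min\{r,c_0\kappa\nu^2\}.$$
No knowledge of the active sets is needed, and one may start from $y^0=\lambda^0=0$.

c) The theorem remains local in the control. The numbers $\kappa$ and $r$ are properties of the problem and may themselves depend on $\nu$. We do not claim that the bound on $n_0$ is optimal.

## 6. An example with a standing shock

**Theorem 6.1.** *There are absolute constants $M_0$ and $C_3$ with the following property. For every $\kappa\in(0,1]$ and all sufficiently small $\nu$ (depending on $\kappa$), there is a problem* (P) *with two stationary triples $w^*$ and $\tilde w$ such that*

- *one can take $M=M_0$;*
- *$w^*$ satisfies Assumption 1 with the constant $\kappa$ on $K=U_{\rm ad}$;*
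- $0<\|\tilde u-u^*\|_2\le\|\tilde u-u^*\|_\infty\le C_3\kappa\nu^2$.

The constant sequence $w^n=\tilde w$ is an SQP sequence on $U_{\rm ad}$, and also on $K_r$ with $r=C_3\kappa\nu^2$. By Corollary 5.2 it has $E_n\le C\kappa\nu^2$, and it does not converge to $w^*$. Hence the radii in both parts of Theorem 5.3 are optimal up to a constant factor.

To define the example put $\xi=x-\frac12$ and $d=\frac1{32}$. Take
$$T=4d,\qquad f=\alpha_Q=z_Q=0,\qquad u_b=-u_a=1,\qquad\beta_Q=2\kappa.$$
Let $b$ be the indicator function of $\{0<t<d,\ |\xi|<d\}$, and set $\ell(u)=\int_Qbu\,dxdt$. Choose $y_0\in V$ with $|y_0|\le1$ and
$$y_0=-\tanh\frac\xi{2\nu}\qquad\text{for }|\xi|\le\tfrac14.$$
Finally, let $\alpha_\Omega=\hat\alpha(\xi/(2\nu))$ and $z_\Omega=\hat z(\xi/(2\nu))$, where $\hat\alpha(s)=(1-|s|)_+$.

The function $\hat z\in C_c^\infty(-1,1)$ is chosen by means of
$$\Gamma(p)=\int_{-1}^1\hat\alpha(s)\big(\tanh(s-p)+\hat z(s)\big)^2ds,$$
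which is holomorphic for $|p|<1$. For $k\ge1$ the number $\Gamma^{(k)}(0)$ is affine in $\hat z$, with linear part $2(-1)^k\int\hat\alpha\hat z\tanh^{(k)}$. The first three derivatives of $\tanh$ are polynomials in $\tanh$ of degrees $2,3,4$, so they are linearly independent. We can therefore fix $\hat z$, independently of $\nu$ and $\kappa$, such that
$$\Gamma'(0)=\Gamma''(0)=0,\qquad\Gamma'''(0)=-256.\tag{6.1}$$

By Remark 2.1, $M$ can be taken to be an absolute constant. The reduced cost is
$$j(u)=\kappa\|u\|_2^2+\Phi(u),\qquad\Phi(u)=\frac12\int_\Omega\alpha_\Omega\big(y(u)(T)-z_\Omega\big)^2dx.$$
Up to an exponentially small error, a small control only shifts the shock by $\ell(u)/2$. The next lemma, proved in Appendix B, makes this precise.

**Lemma 6.2.** *For small $\nu$, the function $\Phi$ extends holomorphically to the ball $\{u\in L^1(Q;\mathbb C):\|u\|_1<\nu\}$. On this ball,*
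$$\Big|\Phi(u)-\nu\,\Gamma\Big(\frac{\ell(u)}{4\nu}\Big)\Big|\le Ce^{-c/\nu}$$
*with absolute constants.*

*Proof of Theorem 6.1.* Fix $\kappa$ and define
$$j_\nu(\omega)=\frac{j(\kappa\nu^2\omega)-\nu\Gamma(0)}{\kappa^3\nu^4},\qquad j_0(\omega)=\|\omega\|_2^2-\tfrac23\ell(\omega)^3.$$
By Lemma 6.2 and (6.1), the difference $j_\nu-j_0$ extends holomorphically and tends to zero as $\nu\to0$, uniformly on bounded subsets of $L^1(Q;\mathbb C)$. By Cauchy's estimates, the same holds for its first and second derivatives.

Since $L^1(Q)'=L^\infty(Q)$, the gradients $\nabla j_\nu$ map bounded subsets of $L^\infty(Q)$ into $L^\infty(Q)$. On such sets they converge in $C^1$ to
$$\nabla j_0(\omega)=2\omega-2\ell(\omega)^2b.$$
This map vanishes at $0$ and at $\omega_0=b/\|b\|_2^4$. Its derivatives at these points are $2I$ and $2I-4\|b\|_2^{-2}\,b\,\ell(\cdot)$, and both are invertible on $L^\infty(Q)$. By the contraction principle, $\nabla j_\nu$ has zeros $\omega_\nu\to0$ and $\tilde\omega_\nu\to\omega_0$ in $L^\infty(Q)$.

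For small $\nu$, the controls $u^*=\kappa\nu^2\omega_\nu$ and $\tilde u=\kappa\nu^2\tilde\omega_\nu$ are admissible, stationary and distinct. They satisfy the asserted bound with $C_3=2\|\omega_0\|_\infty$. Finally, $d^*=0$ and
$$q(v)=\kappa\,j_\nu''(\omega_\nu)(v,v)\ge\kappa(2-o(1))\|v\|_2^2\qquad\text{for all }v\in L^2(Q).$$
Thus (2.3) holds on $U_{\rm ad}$. □

## Appendix A. Proof of Proposition 3.1

Put $m(t)=\gamma+\int_0^t\int_\Omega g$. Let $\chi$ be the periodic solution of
$$L_a\chi=\int_0^x(g-m')\,ds-am,\qquad\chi(0)=0.$$
The right-hand side is bounded, periodic and odd, so $\chi$ is odd. The function $P=xm(t)+\chi$ satisfies $L_aP=\int_0^xg$ and $P(0,x)=\gamma x$. Hence $\rho=P_x$ is the weight, and it is even and continuous.

A periodic weak supersolution of $z_t+(az)_x-\nu z_{xx}=0$ with nonnegative initial value is nonnegative, as one sees by testing with its negative part. Applied to $\rho$ and to $\rho\pm S_ah$, this gives $\rho\ge0$ and $|S_ah|\le\rho$. Since $\chi$ vanishes at $x=0$ and $x=1$, we obtain
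$$\|\rho(t)\|_{L^1(\Omega)}=m(t)\le N_1(\rho).$$

On $\Omega$ the function $P$ increases from $0$ to $m(t)$. Therefore $|\chi|\le N_1(\rho)$. Moreover,
$$\chi_t-\nu\chi_{xx}=\int_0^x(g-m')\,ds-a\rho,$$
and the right-hand side has $L^1(Q)$-norm at most $CAN_1(\rho)$. Testing with $\chi$ yields $\nu\|\chi_x\|_2^2\le CAN_1(\rho)^2$. Since $\rho=m+\chi_x$, the $L^2$-estimate follows.

Let $k_s$ be the $2$-periodic kernel of $\partial_t-\nu\partial_{xx}$. For $\nu s\le1$ it satisfies, on one period,
$$\|k_s\|_{L^1}=1,\qquad\|k_s\|_{L^\infty}+\|k_s\|_{L^2}^2\le C(\nu s)^{-1/2},\qquad\|\partial_xk_s\|_{L^1}\le(\pi\nu s)^{-1/2}.$$
Put $\tau=\nu/(16A^2)$. Duhamel's formula on $[\max\{0,t-\tau\},t]$ gives
$$\rho(t,x)\le\gamma+C(\nu\tau)^{-1/2}N_1(\rho)+C(\tau/\nu)^{1/4}\|g\|_2+2A\Big(\frac\tau{\pi\nu}\Big)^{1/2}\|\rho\|_\infty.$$
The last coefficient is less than $1/2$, and $(\nu\tau)^{-1/2}=4A/\nu$. This proves the $L^\infty$-estimate. □

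## Appendix B. Proof of Lemma 6.2

We use the extensions of Section 3, written in the variable $\xi$. Put
$$F(t,\xi)=\int_{-1/2}^\xi bu\,ds,\qquad U_0(\xi)=\exp\Big(-\frac1{2\nu}\int_0^\xi y_0\,ds\Big).$$
Then $U_0(\xi)\le e^{|\xi|/(2\nu)}$ everywhere, and $U_0(\xi)=\cosh(\xi/(2\nu))$ for $|\xi|\le\frac14$. By the Cole–Hopf transformation [8], $y(u)=-2\nu U_\xi/U$, where
$$U_t-\nu U_{\xi\xi}=-\frac F{2\nu}U,\qquad U(0)=U_0.$$

Let $Y$ be $\sqrt{2\nu}$ times a standard Brownian motion, and put $\tau=3d$. We represent $U$ by the Feynman–Kac formula [11]. It is valid for our potential $F\in L^1(0,T;C_b(\mathbb R))$, because both sides have the same Duhamel series. Since $F(T-s,\cdot)=0$ for $s<\tau$, the starting point $\xi$ enters only through the Gaussian law of the position at time $\tau$. This gives
$$U(T,\xi)=\mathbb E\Big[\Xi\,\exp\Big(\frac{2\xi Y_\tau-\xi^2}{4\nu\tau}\Big)\Big],\qquad\Xi=U_0(Y_T)\exp\Big(-\frac1{2\nu}\int_\tau^TF(T-s,Y_s)\,ds\Big).\tag{B.1}$$
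The expectation is holomorphic in $(u,\xi)\in L^1(Q;\mathbb C)\times\mathbb C$.

From now on let $\|u\|_1<\nu$ and $|\xi|\le4\nu$, and write $\ell=\ell(u)$. The exponential factor in the expectation is then bounded in modulus by $Ce^{C|Y_\tau|}$. If $\Xi$ is replaced by
$$\bar\Xi=\tfrac12\big(e^{-Y_T/(2\nu)}+e^{(Y_T-\ell)/(2\nu)}\big),$$
the expectation in (B.1) equals $e^{(T-\ell)/(4\nu)}\cosh\big(\frac\xi{2\nu}-\frac\ell{4\nu}\big)$. It remains to estimate the contribution of $\Xi-\bar\Xi$.

Consider the events $\mathcal A_\pm=\{\sup_{s\le T}|Y_s\mp s|<d\}$. On $\mathcal A_\pm$ we have $2d<\pm Y_s<5d<\frac14$ for $\tau\le s\le T$. The integral in $\Xi$ therefore equals $\ell$ on $\mathcal A_+$ and $0$ on $\mathcal A_-$. In both cases
$$|\Xi-\bar\Xi|\le Ce^{-|Y_T|/(2\nu)}\le C.$$
So these events contribute at most $C$.

On the remaining event we use $|\Xi|+|\bar\Xi|\le C\big(e^{Y_T/(2\nu)}+e^{-Y_T/(2\nu)}\big)$. Let $\mathbb P_\pm$ be the probability measure with density $e^{\pm Y_T/(2\nu)-T/(4\nu)}$. By the Cameron–Martin theorem, $Y_s\mp s$ has under $\mathbb P_\pm$ the original law of $Y$. The reflection principle then gives $\mathbb P_\pm(\mathcal A_\pm^c)\le Ce^{-c/\nu}$. By the Cauchy–Schwarz inequality, the remaining event contributes at most
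$$Ce^{T/(4\nu)}\sum_\pm\big(\mathbb E_\pm e^{2C|Y_\tau|}\big)^{1/2}\,\mathbb P_\pm(\mathcal A_\pm^c)^{1/2}\le Ce^{T/(4\nu)}e^{-c/(2\nu)}.$$
After decreasing $c$ we have shown that
$$e^{-(T-\ell)/(4\nu)}U(T,\xi)=\cosh\Big(\frac\xi{2\nu}-\frac\ell{4\nu}\Big)+O(e^{-c/\nu}),$$
uniformly for complex $|\xi|\le4\nu$.

By Cauchy's estimate, this expansion may be differentiated for $|\xi|\le2\nu$, with remainder $O(\nu^{-1}e^{-c/\nu})$. For real $\xi$ the hyperbolic cosine has modulus at least $\cos\frac14$, because $|\ell|<\nu$. Hence, for small $\nu$ and real $|\xi|\le2\nu$, the quotient $-2\nu U_\xi(T,\xi)/U(T,\xi)$ is holomorphic in $u$ and equals
$$-\tanh\Big(\frac\xi{2\nu}-\frac\ell{4\nu}\Big)+O(e^{-c/\nu}).$$
The weight $\alpha_\Omega$ is supported in $|\xi|\le2\nu$. Inserting the last expression into $\Phi$ and substituting $\xi=2\nu s$ proves the lemma. □
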